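# Optimal error exponents in SEM for diffusion processes with jumps based on high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kusano and Uchida showed that their threshold test of a structural equation model (SEM) with latent jump diffusions is consistent. We determine how fast the type II error of any test can tend to zero. The time horizon is fixed, the drifts are unknown and Lipschitz, and the measurement errors have nondegenerate volatility. The true volatility matrix violates the model but is dominated by one of its matrices. Suppose that the jump sizes $z$ have a bounded moment of $\exp(|z|^\kappa)$, where $0<\kappa\le1$. With $n$ increments, minus the logarithm of the minimax type II error has order $n$ if $\kappa\ge2/3$ and order $(n^3\log n)^{\kappa/2}$ if $\kappa<2/3$. For $\kappa>2/3$ we find the exact constant. The threshold test reaches only the order $n^{\kappa/2}$, while a modification with the same asymptotic size attains the optimal order for every $\kappa$. The lower bound comes from large latent jumps that cancel in the observed process, after which the drift imitates a Wiener process. If only polynomial moments are assumed, the error decays faster than every power of $n$, and no test can guarantee more.

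## 1. Introduction

This paper concerns the smallest error probabilities attainable in structural equation modeling (SEM) for diffusion processes with jumps. We work in the model of Kusano and Uchida [9]. Two observable processes, of dimensions $p_1$ and $p_2$, are linked to latent processes by
$$X_{1,t}=\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_2\eta_t+\varepsilon_t,\qquad \Psi\eta_t=\Gamma\xi_t+\zeta_t. \tag{1.1}$$
Here $\Lambda_1\in\mathbb R^{p_1\times k_1}$ and $\Lambda_2\in\mathbb R^{p_2\times k_2}$ have full column rank, and $\Psi$ is invertible. Write $V=(V_1,V_2,V_3,V_4)=(\xi,\delta,\varepsilon,\zeta)$. These components have dimensions $(d_1,\dots,d_4)=(k_1,p_1,p_2,k_2)$ and solve
$$dV_{j,t}=a_j(V_{j,t-})dt+S_jdW_{j,t}+\int c_j(V_{j,t-},z)\,\mathsf N_j(dt,dz),\qquad V_{j,0}=x_{j,0}. \tag{1.2}$$
The Wiener processes $W_j$ and the Poisson random measures $\mathsf N_j$ are independent. The measure $\mathsf N_j$ has intensity $f_j(z)dz\,dt$, with $\lambda_j=\int f_j\in(0,\infty)$. The functions $a_j,c_j,f_j$ are unknown. The process $X=(X_1,X_2)$, of dimension $p=p_1+p_2$, equals $MV$, where
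$$M=\begin{pmatrix}\Lambda_1&I&0&0\\ \Lambda_2\Psi^{-1}\Gamma&0&I&\Lambda_2\Psi^{-1}\end{pmatrix}.$$
Its volatility matrix is $\Sigma=MSS^\top M^\top$, where $S=\operatorname{diag}(S_1,\dots,S_4)$. We observe $X$ at the times $t_i=ih$, $0\le i\le n$, with $h=1/n$. The goodness-of-fit problem is to test
$$H_0:\ \Sigma\in\{\Sigma(\theta):\theta\in\Theta\}.$$

Threshold methods for jump diffusions were developed by Mancini [12] and by Shimizu and Yoshida [15]. Ogihara and Yoshida [14] obtained polynomial-type large deviation inequalities in parametric models. For directly observed processes, Mancini [13] and Djellout and Jiang [4] proved large deviation principles for threshold estimators. Those results describe particular procedures and do not bound the performance of all procedures.

For independent observations, the optimal decay of the type II error at a fixed level is classical. It is exponential, and the exponent is a Kullback–Leibler divergence; see Chernoff [2], Hodges and Lehmann [5], Hoeffding [6], and Kallenberg and Kourouklis [8].

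For (1.1)–(1.2), Kusano and Uchida [9] constructed a threshold quasi-likelihood ratio test, and their Theorem 4 states that its power tends to one. The sequel [10] treats model selection under the same assumptions on (1.2). To our knowledge, no rate for the power has been given. We show that the classical exponential rate can be unattainable.

Assume that $\delta$ and $\varepsilon$ have nondegenerate volatility and that the true matrix $\Sigma^*$ violates $H_0$. Assume also that $\Sigma(\theta)-\Sigma^*$ is positive semidefinite for some $\theta$, as happens when $\Theta$ allows large error variances. We control the jump sizes by a moment of $e^{\tau(|z|)}$, where $\tau$ is concave and grows faster than the logarithm. Let $s_n$ be the common value of the two sides of the equation $\tau(bn^{3/2})=ne^{-b^2}$ at its solution $b$. Our results are as follows.

1. The minimax type II error is $\exp\{-\Theta(s_n)\}$. It is exponentially small exactly when $\liminf_{x\to\infty}\tau(x)/x^{2/3}>0$.
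2. The test of [9] has worst-case type II error $\exp\{-\Theta(\tau(\sqrt n))\}$, which is never exponentially small in these classes. Adding three checks makes its exponent optimal in order, without changing its asymptotic size.
3. The classical exponent is attained, with its exact constant, if $\tau(x)/x^{2/3}\to\infty$. It is enough to impose this tail condition on $(\xi,\zeta)$ alone or on $(\delta,\varepsilon)$ alone.
4. Under the assumptions of [9], the type II error is $O(n^{-k})$ for every $k$. No test guarantees any prescribed faster rate.

The same speed $s_n$ governs the large deviations of consistent estimators of $\Sigma$.

The power $3/2$ has a simple explanation. To imitate Wiener increments, a drift must change by about $\sqrt n$ in time $1/n$. A Lipschitz drift can do so only when the state has size $n^{3/2}$. If such a state were visible, a test could simply reject. But $M$ has a kernel, so factors and errors can jump to that size within one sampling interval and cancel in $X$. The hidden state then serves as a clock that drives an oscillating drift.

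Two ideas are borrowed. A random mean that imitates variance appears in the regression lower bounds of Wang, Brown, Cai and Levine [16]; compare Jacod and Reiß [7], where small jumps imitate volatility. Testing through a neighborhood of the empirical distribution goes back to Hoeffding [6], and the distance we use is that of Baringhaus and Henze [1].

Section 2 fixes the notation and assumptions. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2. Notation and Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $A\succeq B$ if $A-B$ is positive semidefinite. Let $N_\Sigma=N_p(0,\Sigma)$, and let $\bar\Phi(b)=\mathbf P(|Z|>b)$ for a standard normal $Z$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}$. Let $\mathbf Q_\Sigma$ be the law of the observations when $X$ is a Brownian motion with covariance matrix $\Sigma$ started at $0$. Put
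$$U_i=\sqrt n\,(X_{t_i}-X_{t_{i-1}}),\qquad G_i=\sqrt n\,MS(W_{t_i}-W_{t_{i-1}}),\qquad R=\max_{0\le i\le n}|V_{t_i}|.$$
The $G_i$ are independent with law $N_\Sigma$. Let $J$ be the total number of atoms of $\mathsf N_1,\dots,\mathsf N_4$ up to time $1$. An index $i$ is *jump-free* if no atom lies in $(t_{i-1},t_i]$.

A *model* is a specification of (1.1)–(1.2) that satisfies the following assumptions of [9] for $j=1,\dots,4$.

**[A1]** $a_j$ is Lipschitz. For some $\varrho_j$ of polynomial growth, $|c_j(x,z)-c_j(y,z)|\le\varrho_j(z)|x-y|$ and $|c_j(x,z)|\le\varrho_j(z)(1+|x|)$.

**[A2]** $a_j$ is four times continuously differentiable, with derivatives of polynomial growth.

**[A3]** $f_j(z)=O(|z|^{1-d_j})$ near $0$, and all moments of $f_j$ are finite.

**[A4]** $\inf_x|c_j(x,z)|\ge c|z|$ near $z=0$, for some $c>0$.

Fix the true matrices $M$ and $S$, and let $\Sigma^*$ be the resulting volatility matrix. We assume [C1] throughout. The other two conditions concern testing.

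**[C1]** $S_2S_2^\top$ and $S_3S_3^\top$ are positive definite.

**[C2]** $\Theta\subset\mathbb R^q$ is compact, $\Sigma(\theta)$ is continuous and positive definite, and $\Sigma(\theta)\ne\Sigma^*$ for all $\theta$.

**[C3]** $\Sigma(\theta)\succeq\Sigma^*$ for some $\theta\in\Theta$.

A *tail function* is a continuous, increasing, concave function $\tau$ on $[0,\infty)$ with $\tau(0)=0$ and $\tau(x)/\log x\to\infty$. It is subadditive, and
$$\min(1,u)\,\tau(x)\le\tau(ux)\le\max(1,u)\,\tau(x)\qquad(u>0).$$

Fix $L\ge2$. Let $\mathcal P_\emptyset$ be the class of models with the true $M,S$ in which the Lipschitz constant of $a_j$, $|a_j(0)|$, $|x_{j,0}|$ and $\lambda_j$ are at most $L$ for all $j$. For $I\subset\{1,2,3,4\}$, let $\mathcal P_I(\tau)$ be the subclass in which
$$\int\exp\Bigl\{\tau\Bigl(\sup_x|c_j(x,z)|\Bigr)\Bigr\}f_j(z)\,dz\le L\qquad(j\in I).$$
Write $\mathcal P(\tau)=\mathcal P_{\{1,2,3,4\}}(\tau)$. Define $b_n>0$ and $s_n$ by
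$$s_n=\tau(b_nn^{3/2})=ne^{-b_n^2}. \tag{2.1}$$

**Remark 1.** By monotonicity, $\min\{n/e,\tau(n^{3/2})\}\le s_n\le n$, and $b_n\le\sqrt{\log n}$ for large $n$. In particular, $s_n/\log n\to\infty$. If $s_n\ge cn$, then $b_n$ is bounded. Hence $s_n\asymp n$ if and only if $\liminf\tau(x)/x^{2/3}>0$.

## 3. Main Theorems

We begin with two lemmas that describe the increments in terms of the size of the latent state.

**Lemma 1.** For every model in $\mathcal P_\emptyset$ there are $\mathcal F_{t_{i-1}}$-measurable vectors $\mu_i$ and an event $\Omega_n$ with the following properties. For large $n$, $\mathbf P(\Omega_n^c)\le e^{-cn\sqrt{\log n}}$. On $\Omega_n$ we have $J\le n/\sqrt{\log n}$ and, for every jump-free $i$,
$$|U_i-G_i-\mu_i|\le Cn^{-1/4},\qquad |\mu_i|\le Cn^{-1/2}(1+R),\qquad |\mu_{i+1}-\mu_i|\le C(n^{-3/2}R+n^{-1/4}).$$
The constants are uniform over $\mathcal P_\emptyset$.

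**Lemma 2.** (a) For $j\in I$, uniformly over $\mathcal P_I(\tau)$, we have $\mathbf P(\sup_{t\le1}|V_{j,t}|>x)\le Ce^{-c\tau(x)}$.

(b) In every model, $\sup_{t\le1}|V_t|$ has moments of all orders.

The central result is a lower bound for arbitrary events.

**Theorem 1.** Let $\Sigma_0\succeq\Sigma^*$. Let $A_n$ be events determined by the observations, with $\liminf_n\mathbf Q_{\Sigma_0}(A_n)>0$. Then there is $C>0$ such that, for all large $n$,
$$\sup_{\mathbf P\in\mathcal P(\tau)}\mathbf P(A_n)\ge e^{-Cs_n}.$$
Moreover, a single model in $\mathcal P(\tau)$ satisfies $\mathbf P(A_n)\ge e^{-Cs_n}$ for infinitely many $n$.

First, we apply this to the estimation of $\Sigma$. An estimator is called *consistent* if it is consistent in every model with positive definite volatility matrix, whatever $M$ and $S$ are.

**Theorem 2.** For every consistent estimator $\check\Sigma_n$ and every $u>0$, there is $C>0$ such that, for large $n$,
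$$\sup_{\mathcal P(\tau)}\mathbf P(|\check\Sigma_n-\Sigma^*|>u)\ge e^{-Cs_n}.$$
There is a consistent estimator, depending only on $\tau$, for which this supremum is at most $e^{-c_us_n}$ for every $u>0$ and large $n$, where $c_u>0$.

Next, we turn to testing. We identify a test with its acceptance region $A_n$, and call it *valid* if
$$\liminf_n\mathbf Q_{\Sigma(\theta)}(A_n)>0\qquad\text{for every }\theta\in\Theta.$$
Any test with pointwise asymptotic level $\alpha<1$ over the null models is valid. To see this, take zero drifts, zero initial values and a total intensity $\lambda$ with $\alpha e^\lambda<1$. Conditioning on $J=0$ gives $\limsup\mathbf Q_{\Sigma(\theta)}(A_n^c)\le\alpha e^\lambda$.

We recall the test of [9]. Fix $D>0$ and $\rho\in[1/3,1/2)$. An increment is *retained* if its norm is at most $Dh^\rho$. Let $N_n$ be the number of retained increments, and let $\hat\Sigma_n$ be the average of $U_iU_i^\top$ over them. When $\hat\Sigma_n$ is positive definite,
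$$T_n=N_n\min_{\theta\in\Theta}\bigl\{\log\det\Sigma(\theta)-\log\det\hat\Sigma_n+\operatorname{tr}(\Sigma(\theta)^{-1}\hat\Sigma_n)-p\bigr\}.$$
The value of $T_n$ in the remaining case plays no role here. The test accepts when $T_n\le c_\alpha$, where $c_\alpha>0$ is the upper $\alpha$ point of $\chi^2_{p(p+1)/2-q}$.

**Theorem 3.** Under [C2] and [C3], there are $c,C>0$ such that, for large $n$,
$$e^{-C\tau(\sqrt n)}\le\sup_{\mathcal P(\tau)}\mathbf P(T_n\le c_\alpha)\le e^{-c\tau(\sqrt n)}.$$
The lower bound holds in one fixed Lévy–Ornstein–Uhlenbeck model. The upper bound does not need [C3].

We now modify the test. For probability measures on a Euclidean space, let $\mathsf d$ be the $L^2$ distance between their characteristic functions under the standard Gaussian measure. This distance metrizes weak convergence. Let $\hat P_{n,m}$ be the empirical distribution of the blocks $(U_{(k-1)m+1},\dots,U_{km})$, $k\le\lfloor n/m\rfloor$. Let $E_n(\theta)$ be the event that the following three checks hold.

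**(E1)** $\max_i|X_{t_i}|\le n$.

**(E2)** $\mathsf d\bigl(\hat P_{n,m},N_{\Sigma(\theta)}^{\otimes m}\bigr)\le n^{-1/4}$ for all $1\le m\le\log n$.

**(E3)** For every coordinate $l$ and every integer $1\le b\le\sqrt{\log n}$,
$$\#\Bigl\{i\le n/2:\ |U^{(l)}_{2i}-U^{(l)}_{2i-1}|\ge b\sqrt{2\Sigma(\theta)_{ll}}\Bigr\}\ge n\bar\Phi(b)/4.$$

Check (E3) requires that there be *enough* large differences, since a drift imitates Gaussian tails only at extra cost. Set
$$E_n=\bigcup_{\theta\in\Theta}E_n(\theta),\qquad A_n^*=\{T_n\le c_\alpha\}\cap E_n.$$
This test depends on neither $\tau$ nor $L$.

**Theorem 4.** Assume [C2].

(a) $\mathbf P(E_n)\to1$ in every null model. Hence $A_n^*$ has the same asymptotic size as the test of [9], and the same limiting power along contiguous alternatives. It is valid.

(b) For every tail function, $\sup_{\mathcal P(\tau)}\mathbf P(A_n^*)\le e^{-cs_n}$ for some $c>0$ and large $n$.

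(c) Under [C3], every valid test satisfies $\sup_{\mathcal P(\tau)}\mathbf P(A_n)\ge e^{-Cs_n}$ for some $C>0$ and large $n$.

(d) If [C3] fails, then $\sup_{\mathcal P_\emptyset}\mathbf P(A_n^*)\le e^{-cn}$ for some $c>0$ and large $n$.

By (d), condition [C3] is necessary for a subexponential lower bound. The next theorem shows that heavy tails are needed among both the factors and the errors. Put
$$K=\min_{\theta\in\Theta}\mathrm{KL}\bigl(N_{\Sigma(\theta)}\,\|\,N_{\Sigma^*}\bigr).$$

**Theorem 5.** Assume [C2] and $\tau(x)/x^{2/3}\to\infty$. Let $I$ contain $\{1,4\}$ or $\{2,3\}$. Then
$$\lim_{n\to\infty}\frac1n\log\sup_{\mathcal P_I(\tau)}\mathbf P(A_n^*)=-K.$$
For every valid test, the corresponding lower limit is at least $-K$.

Finally, we return to the assumptions [A1]–[A4] alone.

**Corollary 1.** Under [C2], every model with the true $M,S$ satisfies $\mathbf P(T_n\le c_\alpha)=O(n^{-k})$ for all $k$. Suppose that [C3] also holds, and let $\gamma_n>0$ satisfy $n^k\gamma_n\to0$ for all $k$. Then for every valid test there is a model with the true $M,S$ such that $\mathbf P(A_n)\ge\gamma_n$ for infinitely many $n$.

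**Remark 2.** The drifts behind Theorem 1 have the form $-x+g(x)$, where $g$ is smooth with Lipschitz constant at most $1/2$. The function $g$ is chosen after the events $A_n$. Unbounded drifts are essential. If $|a_j|\le L$ for all $j$, then $|\mu_i|\le Cn^{-1/2}$, and the proof of Theorem 5 gives the exponent $K$ without any tail condition.

## 4. Examples

The examples are analytic; we report no simulations.

### 4.1. True model

Take the loadings and volatilities of [9, Section 4.1]. There $p=12$, $k_1=1$, $k_2=2$ and $\operatorname{tr}\Sigma^*<38$, and [C1] holds. The kernel of $M$ contains the vector with $\xi=1$, $\zeta=0$ and
$$\delta=-(1,\,0.7,\,1.3,\,0.9)^\top,\qquad \varepsilon=-(0.7,\,0.56,\,0.98,\,0.84,\,-0.8,\,-0.48,\,-1.04,\,-0.72)^\top.$$
A latent displacement in this direction leaves $X$ unchanged.

### 4.2. Misspecified model

The model of [9, Section 4.3] has $k_2=1$ and diagonal error volatilities. It forces $\Sigma_{5,6}\Sigma_{9,10}=\Sigma_{5,9}\Sigma_{6,10}$. At $\Sigma^*$ the two sides are about $1.55$ and $0.31$, so [C2] holds for any compact parameter set with positive error variances. Condition [C3] holds if that set contains a point whose twelve error variances are all at least $38$.

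### 4.3. Error exponents

Under these conditions, minus the logarithm of the worst-case type II error has the following order.

| $\tau(x)$ | Test of [9] | Optimal, attained by $A_n^*$ |
|---|---|---|
| $x^\kappa$, $2/3<\kappa\le1$ | $n^{\kappa/2}$ | $(K+o(1))n$ |
| $x^{2/3}$ | $n^{1/3}$ | $n$ |
| $x^\kappa$, $0<\kappa<2/3$ | $n^{\kappa/2}$ | $(n^3\log n)^{\kappa/2}$ |
| $\log^2(e+x)-1$ | $\log^2n$ | $\log^2n$ |

## 5. Proofs

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, but they do not depend on $n$ or on the model within the class considered. We use three standard facts.

First, a binomial or Poisson variable $Y$ with mean at most $\mu$ satisfies
$$\mathbf P(Y\ge t)\le(e\mu/t)^t\qquad(t\ge\mu). \tag{5.1}$$
The right-hand side is at most $e^{-t}$ if $t\ge e^2\mu$. Second, data processing for $\mathrm{KL}$ gives
$$P(A)\ge\exp\Bigl\{-\frac{\mathrm{KL}(Q\|P)+\log2}{Q(A)}\Bigr\}. \tag{5.2}$$
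Third, the empirical measures of $x_1,\dots,x_k$ and $x'_1,\dots,x'_k$ are at $\mathsf d$-distance at most
$$\frac1k\sum_{i\le k}\min(2,|x_i-x_i'|). \tag{5.3}$$

**Proof of Lemma 1.** Let $\phi_t$ be the flow of $\dot v=a(v)$, where $a=(a_1,\dots,a_4)$. Set
$$\mu_i=\sqrt n\,M\{\phi_h(V_{t_{i-1}})-V_{t_{i-1}}\},\qquad \omega_i=\sqrt n\sup_{t_{i-1}\le t\le t_i}|W_t-W_{t_{i-1}}|.$$
Let $\Omega_n=\{J\le n/\sqrt{\log n},\ \max_i\omega_i\le n^{3/4}\}$. The bound on $\mathbf P(\Omega_n^c)$ follows from (5.1) and Gaussian tail bounds.

The map $v\mapsto\phi_h(v)-v$ has norm at most $Ch(1+|v|)$ and Lipschitz constant at most $Ch$. This bounds $|\mu_i|$. On a jump-free interval, Gronwall's inequality gives
$$|V_t-\phi_{t-t_{i-1}}(V_{t_{i-1}})|\le C\sqrt h\,\omega_i.$$
Inserting this into the drift integral yields $|U_i-G_i-\mu_i|\le Ch\omega_i$. It also yields $|V_{t_i}-V_{t_{i-1}}|\le Ch(1+R)+C\sqrt h\,\omega_i$. Therefore $|\mu_{i+1}-\mu_i|\le Ch^{3/2}(1+R)+Ch\omega_i$. ∎

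**Proof of Lemma 2.** (a) Let $Y$ be the sum of $\sup_x|c_j(x,z)|$ over the atoms of $\mathsf N_j$ up to time $1$. By Gronwall's inequality,
$$\sup_t|V_{j,t}|\le e^L\Bigl(2L+\sup_t|S_jW_{j,t}|+Y\Bigr).$$
Subadditivity of $\tau$ and the exponential formula for Poisson measures give $\mathbf Ee^{\tau(Y)}\le e^L$. The claim follows from Markov's inequality, the Gaussian tail of $\sup|S_jW_j|$, and $\tau(x)\le Cx$ for $x\ge1$.

(b) Applying Gronwall's inequality between successive jumps gives
$$1+\sup_t|V_{j,t}|\le C(J+1)\Bigl(1+\sup_t|W_t|\Bigr)\prod(1+\varrho_j(z)),$$
where the product runs over the atoms of $\mathsf N_j$. Each of the three random factors has all moments, the last by [A1] and [A3]. ∎

We next introduce the models used in the lower bounds. All of them have $x_{j,0}=0$, $c_j(x,z)=z$ and
$$f_j(z)=C_j(1+|z|)^{-d_j-1}e^{-\tau(|z|)},$$
where $C_j$ is chosen so that $\int e^{\tau(|z|)}f_j(z)dz=1$. Their total intensity $\lambda$ is at most $4$. Let $\mathbf P^{\rm L}$ be the model with zero drifts. Let $\mathbf P^g$ be the model with
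$$a_1(x)=-x,\qquad a_2(x)=-x+g_2(x),\qquad a_3(x)=-x+g_3(x),\qquad a_4(x)=-x.$$
We call $g=(g_2,g_3)$ *admissible* if both functions are smooth, vanish at $0$, have bounded derivatives of every positive order, and have Lipschitz constant at most $1/2$. These models satisfy [A1]–[A4] and belong to $\mathcal P(\tau)$. We write $g(v)=(g_2(v_2),g_3(v_3))\in\mathbb R^p$.

Note that the linear map
$$v\mapsto(v_1,v_4,Mv) \tag{5.4}$$
is invertible and preserves volume.

**Lemma 3.** If $\liminf\mathbf Q_{\Sigma_0}(A_n)>0$ and $\Sigma_0$ is positive definite, then
$$\mathbf P^{\rm L}(A_n)\ge\exp\{-n\,\mathrm{KL}(N_{\Sigma_0}\|N_{\Sigma^*})-o(n)\}.$$

*Proof.* This is the classical argument for Stein's lemma [2]. We have $\mathbf P^{\rm L}(A_n)\ge e^{-\lambda}\mathbf Q_{\Sigma^*}(A_n)$. Under $\mathbf Q_{\Sigma_0}$, the log-likelihood ratio $\log(d\mathbf Q_{\Sigma_0}/d\mathbf Q_{\Sigma^*})$ equals $n\,\mathrm{KL}(N_{\Sigma_0}\|N_{\Sigma^*})+O_p(\sqrt n)$. Change measure on the part of $A_n$ where the remainder is at most $n^{2/3}$. ∎

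**Lemma 4.** For admissible $g$, the law of $V_h$ given $V_0=v$ under the dynamics of $\mathbf P^g$ dominates the measure
$$n^{-C}\exp\{-C\tau(1+|v|+|v'|)\}\,dv'.$$
The constant does not depend on $g$.

*Proof.* The four components are independent, so we consider one of them. With probability at least $ch$, it has exactly one jump in $(0,h]$ and $\sup_{t\le h}|S_jW_{j,t}|\le1$. On this event, condition on the jump time and the Wiener path.

Then $V_{j,h}=F(z)$, where the jump size $z$ has density $f_j/\lambda_j$. The map $F$ is a translation followed by the flow of an ordinary differential equation with smooth Lipschitz drift and continuous additive forcing. It is therefore a diffeomorphism, and both $F$ and $F^{-1}$ have Lipschitz constant at most $e^{2h}$. Also $|F(0)|\le C(1+|v|)$.

The conditional density at $v_j'$ is thus at least $cf_j(F^{-1}(v_j'))$, with $|F^{-1}(v_j')|\le C(1+|v|+|v'|)$. Finally, $f_j(z)\ge\exp\{-C\tau(1+|z|)\}$, because $\tau$ grows faster than the logarithm. ∎

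Choose $v^\circ\in\ker M$ with $v_2^\circ\ne0$ and $v_3^\circ\ne0$. Such a vector exists: take $v_1^\circ\ne0$, take $v_4^\circ$ with $\Gamma v_1^\circ+v_4^\circ\ne0$, and solve $Mv^\circ=0$ for the other two components. They are nonzero because $\Lambda_1$ and $\Lambda_2$ have full column rank.

**Proposition 1.** Let $\Sigma_0\succeq\Sigma^*$ and $\pi_0>0$. There are constants $C_1,C$ with the following property for large $n$. Let $b\ge1$, $r=C_1bn^{3/2}$, and $\mathbf Q_{\Sigma_0}(A_n)\ge\pi_0$. Then there is an admissible $g^{(n)}$ whose components are supported in the shells
$$\{x:\ r|v_j^\circ|/e\le|x|\le r|v_j^\circ|\},\qquad j=2,3,$$
such that every admissible $g$ that agrees with $g^{(n)}$ on these shells satisfies
$$\mathbf P^g(A_n)\ge\exp\bigl[-C\{\tau(bn^{3/2})+ne^{-b^2}\}\bigr].$$
The derivatives of $g^{(n)}$ of each positive order are bounded uniformly in $n$ and $b$.

*Proof.* **Step 1: the drift.** Fix a smooth $\psi\ge0$ with compact support in $(0,1)$ and $\int\psi=1$. For $z=(z_2,\dots,z_n)\in(\mathbb R^p)^{n-1}$, put
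$$\gamma_z(t)=\sqrt n\sum_{i=2}^nz_i\,\psi(nt-i+1).$$
Its integral over $(t_{i-1},t_i]$ is $z_i/\sqrt n$.

For the moment, let the $z_i$ be independent with law $N_p(0,\Sigma_0-\Sigma^*)$. Let $\bar z_i=z_i1_{\{|z_i|\le C_0b\}}$, where $C_0$ is so large that $\mathbf E|z_i-\bar z_i|^2\le Ce^{-b^2}$ for all $b\ge1$. Split $\gamma_{\bar z}$ into its first $p_1$ and last $p_2$ coordinates, denoted $\gamma^{[2]}$ and $\gamma^{[3]}$. Define
$$g_j^z(x)=\gamma^{[j]}\Bigl(\log\frac{r|v_j^\circ|}{|x|}\Bigr),\qquad g_j^z(0)=0,\qquad j=2,3.$$
These functions are smooth and supported in the stated shells. Their derivatives of order $k\ge1$ are bounded by $C_k'\,b\sqrt n\,(n/r)^k$, with $C_k'$ independent of $C_1$. So they are uniformly bounded, and $g^z$ is admissible once $C_1$ is large. By construction,
$$g^z(re^{-t}v^\circ)=\gamma_{\bar z}(t)\qquad(0\le t\le1). \tag{5.5}$$

**Step 2: a reference law.** For each $z$ we define a law $\tilde{\mathbf P}_z$ for $(V_t)_{h\le t\le1}$, using the coordinates (5.4). At time $h$, let $(\xi_h,\zeta_h)$ be uniform on the unit ball around $re^{-h}(v_1^\circ,v_4^\circ)$. Independently, let $X_h\sim N_p(0,h\Sigma_0)$. After time $h$, let
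$$d\xi_t=-\xi_tdt+S_1dW_{1,t},\qquad d\zeta_t=-\zeta_tdt+S_4dW_{4,t},\qquad dX_t=\gamma_z(t)dt+MS\,dW_t.$$
Set $X_0=0$. For $i\ge2$ we then have $U_i=z_i+G_i$. Averaged over $z$, the observations therefore have exactly the law $\mathbf Q_{\Sigma_0}$. Hence
$$\mathbf E\,\tilde{\mathbf P}_z(A_n)\ge\pi_0. \tag{5.6}$$

**Step 3: the divergence.** Let $g$ be admissible and agree with $g^z$ on the shells. We bound $\mathrm{KL}(\tilde{\mathbf P}_z\|\mathbf P^g)$, for paths on $[h,1]$, by the chain rule.

Under $\tilde{\mathbf P}_z$, the density of $V_h$ is at most $Cn^{p/2}$, and $\tilde{\mathbf E}_z|V_h|\le Cr$. By Lemma 4 and Jensen's inequality, the state at time $h$ contributes at most $C\log n+C\tau(r)$. Restricting $\mathbf P^g$ to paths without jumps after time $h$ contributes at most $\lambda$.

After this restriction, $(\xi,\zeta)$ has the same dynamics under both laws, and we condition on its path. The remaining component $(\delta,\varepsilon)$ has the same diffusion matrix $\Sigma'$ under both laws, and $\Sigma'$ is invertible by [C1]. Its drift is $-(\delta_t,\varepsilon_t)+g(V_t)$ under $\mathbf P^g$, and $-(\delta_t,\varepsilon_t)+X_t+\gamma_z(t)$ under $\tilde{\mathbf P}_z$. Both drifts are Lipschitz in the state. By Girsanov's theorem [11, Chapter 7], the divergence between the two diffusions is
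$$\frac12\tilde{\mathbf E}_z\int_h^1\bigl|\Sigma'^{-1/2}\{g(V_t)-X_t-\gamma_z(t)\}\bigr|^2dt.$$
By (5.5) and the Lipschitz property,
$$|g(V_t)-X_t-\gamma_z(t)|\le|V_t-re^{-t}v^\circ|+|X_t|+|\gamma_z(t)-\gamma_{\bar z}(t)|.$$
Since $Mv^\circ=0$, the vector $V_t-re^{-t}v^\circ$ is a fixed linear function of $\xi_t-re^{-t}v_1^\circ$, $\zeta_t-re^{-t}v_4^\circ$ and $X_t$. The first two are Ornstein–Uhlenbeck processes started in the unit ball. The third satisfies
$$\tilde{\mathbf E}_z|X_t|^2\le C+\frac Cn\max_k\Bigl|\sum_{i=2}^kz_i\Bigr|^2.$$
Combining these bounds, we obtain
$$\mathrm{KL}(\tilde{\mathbf P}_z\|\mathbf P^g)\le C\{\log n+\tau(r)+Y(z)\}, \tag{5.7}$$
where
$$Y(z)=1+\frac1n\max_k\Bigl|\sum_{i=2}^kz_i\Bigr|^2+\sum_{i=2}^n|z_i-\bar z_i|^2.$$

**Step 4: choice of $z$.** Doob's inequality gives $\mathbf EY\le C(1+ne^{-b^2})$. By (5.6), $\tilde{\mathbf P}_z(A_n)\ge\pi_0/2$ with probability at least $\pi_0/2$. By Markov's inequality, $Y>4\mathbf EY/\pi_0$ with probability at most $\pi_0/4$. So some $z$ satisfies both $\tilde{\mathbf P}_z(A_n)\ge\pi_0/2$ and $Y(z)\le4\mathbf EY/\pi_0$. Take $g^{(n)}=g^z$ for this $z$. The claim follows from (5.2), (5.7) and $\log n\le C\tau(n^{3/2})$. ∎

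**Proof of Theorem 1.** If $b_n<1$, then $s_n\ge n/e$, and Lemma 3 gives the bound with $\mathbf P^{\rm L}$. If $b_n\ge1$, apply Proposition 1 with $b=b_n$ and use (2.1).

For the second assertion, $\mathbf P^{\rm L}$ suffices if $b_n<1$ infinitely often. Otherwise, choose $n_1<n_2<\cdots$ so that each radius $C_1b_{n_k}n_k^{3/2}$ is at least nine times the preceding one. The shells belonging to different $k$ are then disjoint. The locally finite sum $g=\sum_kg^{(n_k)}$ is admissible, and Proposition 1 applies to $\mathbf P^g$ at every $n_k$. ∎

**Proof of Theorem 2.** Let $\Sigma_0=\Sigma^*+2uI$. This is the volatility matrix of a model with larger error variances. Conditioning on $J=0$ in such a model, with zero drifts and initial values, shows that $\mathbf Q_{\Sigma_0}(|\check\Sigma_n-\Sigma_0|<u)\to1$. Theorem 1 gives the lower bound.

For the upper bound, put $b=\max(1,b_n)$ and $\mu=\lfloor n/2\rfloor\bar\Phi(b)$. Since $\bar\Phi(b)\ge ce^{-b^2}$, we have $\mu\ge cs_n$. For $v\ne0$, let $\sqrt2\,b\,\check\sigma(v)$ be the $\lceil\mu\rceil$-th largest of the numbers $|v^\top(U_{2i}-U_{2i-1})|$, $i\le n/2$. Write $\sigma(v)^2=v^\top\Sigma^*v$.

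Fix $w\in(0,1/2)$. There is $c_w\in(0,1)$ such that, for all $b\ge1$,
$$\bar\Phi((1+w)b)\le(1-c_w)\bar\Phi(b),\qquad \bar\Phi((1-w)b)\ge(1+c_w)\bar\Phi(b).$$
By Chernoff's bound and (5.1), the following hold outside an event of probability at most $Ce^{-c\mu}$:

- at most $(1-c_w/2)\mu$ of the numbers $|v^\top(G_{2i}-G_{2i-1})|$ exceed $\sqrt2(1+w)b\sigma(v)$;
- at least $(1+c_w/2)\mu$ of them exceed $\sqrt2(1-w)b\sigma(v)$;
- $J\le c_w\mu/4$.

Take $u'>0$ small. On $\Omega_n\cap\{R\le u'bn^{3/2}\}$, Lemma 1 shows that replacing $G$ by $U$ changes these numbers by at most $\sqrt2wb\sigma(v)$, except for at most $J$ pairs. Hence $|\check\sigma(v)/\sigma(v)-1|\le2w$.

By Lemma 2(a), $\mathbf P(R>u'bn^{3/2})\le Ce^{-cs_n}$ on $\mathcal P(\tau)$. In an arbitrary model this probability tends to zero. Define $\check\Sigma_n$ by polarization from the values $\check\sigma(v)^2$ at the coordinate vectors and their pairwise sums. This estimator is consistent and satisfies the stated bound. ∎

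**Proof of Theorem 3.** *Upper bound.* Fix a small $u>0$. Put $\ell_n=Dn^{1/2-\rho}$ and $Y=\sum_i|G_i|^21_{\{|G_i|>\ell_n/2\}}$. Consider the event on which $\Omega_n$ holds and
$$R\le u\sqrt n,\qquad J\le un^{2\rho},\qquad Y\le un,\qquad \Bigl|\frac1n\sum_iG_iG_i^\top-\Sigma^*\Bigr|\le u.$$
The last two conditions fail with probability at most $Ce^{-cn}$, by exponential Markov inequalities. For $Y$ we use that $\mathbf E\exp(c|G_1|^21_{\{|G_1|>\ell_n/2\}})\to1$ for small $c$.

Work on this event. Let $\mathcal I$ be the set of jump-free $i$ with $|G_i|\le\ell_n/2$. For $i\in\mathcal I$, Lemma 1 gives $|U_i-G_i|\le Cu$, so the increment is retained. The complement of $\mathcal I$ has at most $J+4Y/\ell_n^2=o(n)$ elements. The sum of $|G_i|^2$ over this complement, and the sum of $|U_i|^2$ over its retained indices, are each at most $J\ell_n^2+4Y\le Cun$.

It follows that $N_n/n\to1$ and $|\hat\Sigma_n-\Sigma^*|\le Cu$. For small $u$, [C2] then gives $T_n\ge cn$. Using (5.1) for $J$, we conclude that, uniformly over $\mathcal P_\emptyset$,
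$$\mathbf P(T_n\le c_\alpha)\le\mathbf P(R>u\sqrt n)+Ce^{-cn^{2\rho}}. \tag{5.8}$$
Now apply Lemma 2(a), noting that $\tau(\sqrt n)\le C\sqrt n\le Cn^{2\rho}$.

*Lower bound.* A Taylor expansion shows that, for each $\theta$ and some $c>0$,
$$|\hat\Sigma_n-\Sigma(\theta)|\le cn^{-1/2}\ \Longrightarrow\ T_n\le c_\alpha. \tag{5.9}$$
Take $\Sigma_0=\Sigma(\theta)\succeq\Sigma^*$, and use $\mathbf P^g$ with $g=0$. In this model $X$ is itself a Lévy–Ornstein–Uhlenbeck process, and so the observations form a Markov chain.

Choose $y_1,\dots,y_p\in\mathbb R^p$ with
$$\Bigl(\int_0^{1/p}e^{-2t}dt\Bigr)\sum_ly_ly_l^\top=\Sigma_0-\Sigma^*.$$
Let $i_l=1+(l-1)\lfloor n/p\rfloor$ for $l\le p$, and let $i_{p+1}=n+1$. Put $x_i=\sqrt n\,e^{-(i-i_l)h}y_l$ for $i_l\le i<i_{l+1}$.

Define a law $Q$ for the observations as follows. Start at $X_0=0$. At each step $i_l$, draw $X_{t_{i_l}}$ uniformly from the unit ball around $x_{i_l}$. At every other step, let $U_i=\sqrt n(x_i-x_{i-1})+G_i$. Then $\mathbf E_Q|X_{t_i}-x_i|^2\le C$.

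Apply Lemma 4 with $v=(0,x,0)$, where $x\in\mathbb R^p$ fills the $(\delta,\varepsilon)$ coordinates, and integrate over $|(v_1',v_4')|\le1$ using (5.4). The transition law of $X$ dominates $n^{-C}e^{-C\tau(1+|x|+|x'|)}dx'$. By Jensen's inequality, each of the $p$ steps $i_l$ contributes at most $C\tau(\sqrt n)$ to $\mathrm{KL}(Q\|\mathbf P^g)$.

The transition law also dominates $e^{-\lambda h}N_p\bigl(e^{-h}x,\tfrac12(1-e^{-2h})\Sigma^*\bigr)$. At the other steps, its mean differs from the mean under $Q$ by $(1-e^{-h})(X_{t_{i-1}}-x_{i-1})$. Each such step therefore contributes at most $Ch$. In total, $\mathrm{KL}(Q\|\mathbf P^g)\le C\tau(\sqrt n)$.

Under $Q$, the $U_i$ with $i\notin\{i_1,\dots,i_p\}$ are independent Gaussian vectors with bounded means. They are all retained with probability tending to one. A Riemann sum shows that the average of their second-moment matrices is $\Sigma_0+O(1/n)$. The other $p$ increments change $\hat\Sigma_n$ by $O(n^{-2\rho})=o(n^{-1/2})$, whether or not they are retained.

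By Lyapunov's theorem, $\sqrt n(\hat\Sigma_n-\Sigma_0)$ has a centered Gaussian limit. So (5.9) gives $\liminf Q(T_n\le c_\alpha)>0$, and (5.2) finishes the proof. ∎

**Proposition 2.** Under [C2], there are $u_0>0$ and an integer $b_0\ge1$ such that, for large $n$ and all integers $b\in[b_0,\sqrt{\log n}]$,
$$\sup_{\mathcal P_\emptyset}\mathbf P(E_n,\ R\le u_0bn^{3/2})\le C\exp(-cne^{-b^2}).$$
If [C3] fails, then $\sup_{\mathcal P_\emptyset}\mathbf P(E_n)\le e^{-cn}$.

*Proof.* The matrix $\Sigma(\theta)-\Sigma^*$ is nonzero. So it has a positive diagonal entry or a negative eigenvalue. By compactness, there are $\nu>0$ and a finite set $\mathcal V$ of unit vectors such that every $\theta$ is of at least one of the following types:

1. $\Sigma(\theta)_{ll}\ge(1+2\nu)^2\Sigma^*_{ll}$ for some $l$;
2. $v^\top\Sigma(\theta)v\le(1-\nu)v^\top\Sigma^*v$ for some $v\in\mathcal V$.

If [C3] fails, we can arrange that every $\theta$ is of type 2. By Lemma 1, we may work on $\Omega_n$.

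Suppose that $E_n(\theta)$ holds for some $\theta$ of type 2. Put $\chi(x)=e^{-(v^\top x)^2}$. Check (E2) with $m=1$ implies
$$\frac1n\sum_i\chi(U_i)=(1+2v^\top\Sigma(\theta)v)^{-1/2}+o(1).$$
The error is uniform, because $\Theta$ is compact and $\mathsf d$ metrizes weak convergence. Since $\chi$ is bounded and Lipschitz, Lemma 1 allows us to replace $U_i$ by $\mu_i+G_i$. Therefore
$$\frac1n\sum_i\chi(\mu_i+G_i)\ge(1+2v^\top\Sigma^*v)^{-1/2}+c. \tag{5.10}$$
On the other hand, $\mu_i$ is $\mathcal F_{t_{i-1}}$-measurable, so a Gaussian integral gives
$$\mathbf E[\chi(\mu_i+G_i)\mid\mathcal F_{t_{i-1}}]\le(1+2v^\top\Sigma^*v)^{-1/2}.$$
By the Azuma–Hoeffding inequality, (5.10) has probability at most $e^{-cn}$. A union bound over $\mathcal V$ disposes of type 2, with no restriction on $R$.

Suppose next that $E_n(\theta)$ holds for some $\theta$ of type 1, and that $R\le u_0bn^{3/2}$. For a jump-free pair, Lemma 1 gives
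$$|(U_{2i}-U_{2i-1})-(G_{2i}-G_{2i-1})|\le C(u_0b+n^{-1/4}).$$
This is at most $\nu b\sqrt{2\Sigma^*_{ll}}$ if $u_0$ is small. Put $t=n\bar\Phi(b)/8$. By (E3), either $J\ge t$, or at least $t$ pairs satisfy
$$|G^{(l)}_{2i}-G^{(l)}_{2i-1}|\ge(1+\nu)b\sqrt{2\Sigma_{ll}^*}.$$
Choose $b_0$ so that $\bar\Phi((1+\nu)b)\le\bar\Phi(b)/100$ for $b\ge b_0$. The number of such pairs is then binomial with mean at most $t/25$. Also $t\ge n^{1/3}$ for $b\le\sqrt{\log n}$. By (5.1), each of the two events has probability at most $e^{-t}$. Sum over $l$ and use $t\ge cne^{-b^2}$. ∎

**Proof of Theorem 4.** (a) Consider a model with volatility matrix $\Sigma(\theta_0)$. We show that $\mathbf P(E_n(\theta_0))\to1$. Both $J$ and $\sup_t|V_t|$ are finite almost surely, which settles (E1). For jump-free $i$,
$$|U_i-G_i|\le Cn^{-1/2}\Bigl(1+\sup_t|V_t|\Bigr).$$

Let $\hat P^G_{n,m}$ be defined like $\hat P_{n,m}$, with $G$ in place of $U$. By (5.3),
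$$\max_{m\le\log n}\mathsf d(\hat P_{n,m},\hat P^G_{n,m})=O_p\bigl(\sqrt{\log n/n}\bigr).$$
Moreover, $\mathbf E\,\mathsf d(\hat P^G_{n,m},N_{\Sigma(\theta_0)}^{\otimes m})^2\le1/\lfloor n/m\rfloor$. Chebyshev's inequality and a union bound over $m$ give (E2).

With probability tending to one, each count in (E3) is at least the corresponding count for $G$ at level $b+n^{-1/4}$, minus $J$. The count for $G$ is binomial with mean $(1+o(1))n\bar\Phi(b)/2\ge n^{1/3}$, uniformly in $b\le\sqrt{\log n}$. Chebyshev's inequality and a union bound over $(l,b)$ give (E3).

The same argument applies under $\mathbf Q_{\Sigma(\theta_0)}$. There, (5.9) and the central limit theorem give $\liminf\mathbf Q_{\Sigma(\theta_0)}(T_n\le c_\alpha)>0$. So $A_n^*$ is valid.

(b) Apply Proposition 2 with $b=\max(b_0,\lfloor b_n\rfloor)$. We have $ne^{-b^2}\ge e^{-b_0^2}s_n$ and $b\ge b_n/2$. Lemma 2(a) and (2.1) give $\mathbf P(R>u_0bn^{3/2})\le Ce^{-cs_n}$. Adding the two bounds proves (b).

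Part (c) is Theorem 1 with $\Sigma_0=\Sigma(\theta)$. Part (d) is contained in Proposition 2. ∎

**Proposition 3.** Under [C2],
$$\lim_{u\downarrow0}\limsup_{n\to\infty}\frac1n\log\sup_{\mathcal P_\emptyset}\mathbf P(E_n,\ R\le un^{3/2})\le-K.$$

*Proof.* Fix $m\ge2$. Let $O$ be an $(m-1)\times m$ matrix with orthonormal rows, each orthogonal to $(1,\dots,1)$. Apply $O\otimes I_p$ to the blocks of $U$ and of $G$, and call the resulting empirical measures $\Pi_n^U$ and $\Pi_n^G$. This map sends $N_\Sigma^{\otimes m}$ to $N_\Sigma^{\otimes(m-1)}$ and annihilates constant blocks.

On $E_n$, check (E2) and compactness give
$$\min_\theta\mathsf d\bigl(\Pi_n^U,N_{\Sigma(\theta)}^{\otimes(m-1)}\bigr)=o(1),$$
with a deterministic error term. On $\Omega_n\cap\{R\le un^{3/2}\}$, Lemma 1 shows that the transformed blocks of $U$ and $G$ differ by at most $C_m(u+n^{-1/4})$, apart from a fraction $o(1)$ that contain jumps. By (5.3), $\Pi_n^G$ then lies in the weakly closed set
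$$F_u=\Bigl\{\Pi:\ \min_\theta\mathsf d\bigl(\Pi,N_{\Sigma(\theta)}^{\otimes(m-1)}\bigr)\le2C_mu\Bigr\}.$$

The measure $\Pi_n^G$ is the empirical distribution of $\lfloor n/m\rfloor$ independent vectors with law $N_{\Sigma^*}^{\otimes(m-1)}$. Sanov's theorem [3, Theorem 6.2.10] gives
$$\limsup_n\frac1n\log\mathbf P(\Pi_n^G\in F_u)\le-\frac1m\inf_{\Pi\in F_u}\mathrm{KL}\bigl(\Pi\,\|\,N_{\Sigma^*}^{\otimes(m-1)}\bigr).$$
The divergence has weakly compact sublevel sets. As $u\downarrow0$, the infimum therefore increases to its value over $\bigcap_uF_u$, which is $(m-1)K$. The probability of $\Omega_n^c$ is negligible on this scale. Let $m\to\infty$. ∎

**Proof of Theorem 5.** By (5.4), $V$ is a linear function of $(X,\xi,\zeta)$. By (1.1) and the full column rank of $\Lambda_1,\Lambda_2$, it is also a linear function of $(X,\delta,\varepsilon)$. In either case, (E1) implies that on $E_n$,
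$$R\le C\Bigl(n+\sum_{j\in I}\sup_t|V_{j,t}|\Bigr).$$
Lemma 2(a) gives $\mathbf P(E_n,\ R>un^{3/2})\le C\exp\{-c_u\tau(n^{3/2})\}$. Since $\tau(n^{3/2})/n\to\infty$, Proposition 3 yields the upper bound $-K$. Lemma 3, applied at a minimizer in the definition of $K$, yields the lower bound for every valid test, including $A_n^*$. ∎

**Proof of Corollary 1.** Every model with the true $M,S$ belongs to $\mathcal P_\emptyset$ for some $L$. The first claim follows from (5.8) and Lemma 2(b).

For the second claim, take $x_1\ge1$ and $x_{k+1}\ge2x_k$, and set
$$\tau(x)=\sum_{k\ge1}\log(1+x/x_k).$$
This is a tail function, and $\tau(x)\le\#\{k:x_k\le x\}\log(1+x)+2$. Since $\log(1/\gamma_n)/\log n\to\infty$, we can let $x_k$ grow so fast that $\tau(n^2)=o(\log(1/\gamma_n))$. By Remark 1, $s_n\le\tau(n^2)$ for large $n$. The second assertion of Theorem 1 now provides the required model. ∎
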